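# Slack-Free Cartan-Coordinate Rigidity for Deep Residual Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. bound the drift of the Cartan power-law coordinate along a Frobenius-normalized chain of depth $L$ and width $d$ by interface amplitudes, non-backtracking slacks, and chart residuals. Their radial rate $4\log M/L$ under the interface budget $M^{2/L}$ requires every slack to vanish, and their full-spectrum estimate carries a power-law fitting error. We remove the slack hypothesis and the fitting error for arbitrary spectra and for all orientations of the layers outside a set of exponentially small Haar measure.

Let $N=\min\{L,\sqrt d\}$. Outside a set of measure $Ce^{-c\delta N}$, the budget alone forces total slack $O(1/N)$ and adjacent radial drift at most $(1+\delta)4\log M/L$. It confines the layers to the well-conditioned part of the exponent chart. It also places any two spectral energy measures within $O(L^{-1}\sqrt{d/N})$ in total variation. The constant $4$ and the order $N$ of the exponent are optimal, and the full-spectrum estimate is optimal when $d$ exceeds a constant multiple of $L^2$.

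## 1. Introduction

A residual network with update $x_{k+1}=x_k+F_k(x_k)$ transports perturbations through a product of Jacobians $\mathrm{Id}+DF_k(x_k)$. Liu et al. [9] ask how much the singular spectra of such factors can change with depth when adjacent products obey a norm budget. For factors with $\|W_k\|_F^2=d$, they introduce the interface amplitude and the non-backtracking slack

$$
\lambda_k=\frac{\|W_{k+1}W_k\|}{\sqrt{\|W_{k+1}\|\,\|W_k\|}},\qquad
\eta_k=\left[\log\frac{\max\{\|W_{k+1}\|,\|W_k\|\}}{\|W_{k+1}W_k\|}\right]_+ .
$$

Their main theorem bounds the fitted power-law exponents by

$$
|\alpha_{k+1}-\alpha_k|\le\frac{2\log\lambda_k+2\eta_k+|r_{k+1}-r_k|}{m_d(I)},
\tag{1}
$$

where $r_k$ is a chart residual and $m_d(I)$ is a conditioning constant. If $\lambda_k\le M^{2/L}$, the residuals are constant, and all slacks vanish, the drift is at most $4\log M/(L\,m_d(I))$. The companion paper [10, Theorem 2.11] also assumes zero slack. We know of no subsequent strengthening.

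Zero slack is a strong hypothesis, because the slack absorbs exactly the displacement that the amplitude fails to control (Lemma 2.2). We show that a sufficient bound on the slack follows from the budget itself. For all but an exponentially small set of orientations,

$$
\text{interface budget}\ \Longrightarrow\
\begin{gathered}
\text{small slack}+\text{well-conditioned chart}\\
+\ \text{short radial path}+\text{full-spectrum control}.
\end{gathered}
$$

No assumption is made on the spectra. An exceptional set is unavoidable, and we determine its size up to the constant in the exponent.

The proof rests on two estimates for $\|AUB\|$ with $U$ Haar orthogonal. If $x$ is the larger of the two squared norms, the slack has an exponential tail at scale $(x-1)/d$. The two top singular values also interact, and with probability bounded below this raises the log-amplitude to the scale $(x-1)/\sqrt{dx}$. A deep chain can meet its budget only if this second scale is small, and then the first is much smaller still.

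The large-width behavior of $\|AUB\|$ is described by free probability [4, 8]. Outliers were located by Belinschi, Bercovici, Capitaine and Février [1], with optimal rates due to Ding and Ji [6]. Those results concern bounded spectra with limiting distributions. Our estimates must hold for every spectrum at finite width, including near-identity and near-rank-one spectra.

### 1.1 Notation used in the main statements

Throughout, $d,L\ge2$ and $\|\cdot\|$ is the operator norm. A *normalized chain* consists of $W_0,\dots,W_{L-1}\in\mathrm{GL}(d)$ with $\|W_k\|_F^2=d$. The Gram matrices $P_k=W_k^\top W_k$ lie in the set $\mathrm{SPD}^{(1)}_d$ of positive definite matrices of trace $d$. For $M>1$, put

$$
\beta=2\log M,\qquad \epsilon=\beta/L,\qquad N=\min\{L,\sqrt d\}.
$$

| Object | Definition | Meaning for a layer |
|---|---|---|
| Top eigenvalue | $x_k=\Vert W_k\Vert^2\in[1,d)$ | Largest energy amplification |
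| Radial coordinate | $\rho_k=\frac12\log x_k$ | Logarithmic operator norm |
| Radial drift | $\Delta_k=\vert\rho_{k+1}-\rho_k\vert$ | Change across an interface |
| Stable rank | $d/x_k$ | Effective number of channels |
| Spectral energy measure | $\mu_k=d^{-1}\sum_i\sigma_i(W_k)^2\delta_i$ | The full ordered spectrum |

The constants $c,C>0$ may change from line to line. They are absolute through Section 4.1 and may depend on $M$ afterwards.

## 2. Geometric setup: interface orientations and the power-law chart

### 2.1 Orientations and budgets

**Definition 2.1 (Orientations of a chain).** An orientation is a tuple $(Q_0,\dots,Q_{L-1})\in\mathrm O(d)^L$. It replaces $W_k$ by $Q_kW_kQ_k^\top$. We write $\mathbb P$ for Haar probability measure on orientations and regard $\lambda_k,\eta_k$ as functions of the orientation. The total and uniform budget events are

$$
\mathcal B_{\rm tot}=\Big\{\sum_k[\log\lambda_k]_+\le\beta\Big\},\qquad
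\mathcal B_{\rm unif}=\{\lambda_k\le M^{2/L}\text{ for all }k\}\subset\mathcal B_{\rm tot}.
$$

Reorientation preserves every spectrum. It also preserves the residual form $\mathrm{Id}+A_k$ and the norm of $A_k$. The norm of the $k$th adjacent product becomes $\|W_{k+1}U_kW_k\|$, where the matrices $U_k=Q_{k+1}^\top Q_k$ are independent and Haar distributed. Hence the pairs $(\lambda_k,\eta_k)$ are independent.

**Lemma 2.2 (Radial identity).** For every orientation,

$$
\eta_k=[\Delta_k/2-\log\lambda_k]_+,\qquad\text{and so}\qquad
\Delta_k\le2\log\lambda_k+2\eta_k .
\tag{2}
$$

*Proof.* The larger of the two layer norms equals $e^{\Delta_k/2}$ times their geometric mean. Substitute this into the definition of $\eta_k$. ∎

The inequality in (2) is the radial bound of [9].

### 2.2 The chart and its conditioning

Following [9], define for $\alpha\ge0$

$$
H_{d,2\alpha}=\sum_{i=1}^d i^{-2\alpha},\qquad g_d(\alpha)=\tfrac12\log(d/H_{d,2\alpha}).
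$$

The derivative $g_d'(\alpha)$ is the mean of $\log i$ under the weights $i^{-2\alpha}/H_{d,2\alpha}$. It is positive and decreasing, since $g_d''$ is $-2$ times the corresponding variance.

A *chart* assigns to each spectrum an exponent $\alpha_k$ in a compact interval $I$. Its residual is $r_k=\rho_k-g_d(\alpha_k)$, and $m_d(I)=\min_Ig_d'$. The residual vanishes for exact power laws $\sigma_i(W_k)\propto i^{-\alpha_k}$. It also vanishes for arbitrary spectra under the top-radial choice $\alpha_k=g_d^{-1}(\rho_k)$.

**Lemma 2.3 (Stable rank controls conditioning).** For every $\alpha\ge0$,

$$
g_d'(\alpha)\ge\tfrac12\min\{\log d,\ H_{d,2\alpha}\}-1 .
$$

*Proof.* Suppose $\alpha\ge1/2$ and write $H=H_{d,2\alpha}$. The ranks with $\log i\le s$ have total weight at most $(1+s)/H$. Therefore

$$
g_d'(\alpha)\ge\int_0^{H-1}\Big(1-\frac{1+s}H\Big)ds=\frac{(H-1)^2}{2H}\ge\frac H2-1 .
$$

For $\alpha<1/2$, use $g_d'(\alpha)\ge g_d'(1/2)$ and $H_{d,1}\ge\log d$. ∎

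## 3. The Haar interface: flattening, lower tails, and resonance

For positive definite $n\times n$ matrices $P,S$ and Haar $U\in\mathrm O(n)$, set

$$
Z(P,S)=\|P^{1/2}US^{1/2}\|^2 .
$$

Then $\|AUB\|^2=Z(A^\top A,BB^\top)$. The law of $Z$ is symmetric in $P,S$ and depends only on their eigenvalues. For fixed $U$, the function $Z$ is monotone and convex in each argument. We take $P=\operatorname{diag}(p_i)$ and $S=\operatorname{diag}(s_i)$ with nonincreasing entries. The symbols $\xi_i$ denote independent standard Gaussians.

### 3.1 Reduction to a single spike

The first lemma is standard. Its proof uses the Chernoff argument of [5] and the fourth-moment argument of [7].

**Lemma 3.1 (Quadratic forms on the sphere).** Let $v$ be uniform on the unit sphere of $\mathbb R^n$, let $0\preceq S\preceq h\,\mathrm{Id}$, and let $m>0$. Put $\phi(u)=u-1-\log u$.

- **(i)** If all $c_i>-1$, then $\mathbb P(\sum c_iv_i^2\le0)\le\prod(1+c_i)^{-1/2}$.
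- **(ii)** If $\operatorname{tr}S\ge nm$ and $0<u<1$, then $\mathbb P(v^\top Sv\le um)\le e^{-nm\phi(u)/(2h)}$. If $\operatorname{tr}S\le nm$ and $u>1$, the same bound holds for $\mathbb P(v^\top Sv>um)$.
- **(iii)** $\mathbb P(v^\top Sv\ge n^{-1}\operatorname{tr}S)\ge1/60$.

*Proof.* Write $v=\xi/|\xi|$. The probability in (i) is at most $\mathbb E\exp(-\frac12\sum c_i\xi_i^2)$, which equals the stated product.

For (ii), scale to $h=1$ and set $t=um$. The event is empty unless $m,t<1$. By monotonicity we may assume $\operatorname{tr}S=nm$. In both cases apply (i) with

$$
c_i=\frac{(s_i-t)(m-t)}{t(1-t)},\qquad 1+c_i=s_i\frac mt+(1-s_i)\frac{1-m}{1-t}.
$$

Concavity of the logarithm gives

$$
\frac1n\sum_i\log(1+c_i)\ge m\log\frac mt+(1-m)\log\frac{1-m}{1-t}\ge m\log\frac mt+t-m=m\phi(u).
$$

For (iii), let $a_i=s_i-n^{-1}\operatorname{tr}S$ and $X=\sum a_i\xi_i^2=\sum a_i(\xi_i^2-1)$. We may assume $X\not\equiv0$. Then

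$$
\mathbb EX^4=12\Big(\sum a_i^2\Big)^2+48\sum a_i^4\le15(\mathbb EX^2)^2,
$$

so Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/15$. Since $\mathbb EX=0$, we also have $(\mathbb E|X|)^2=4(\mathbb EX_+)^2\le4\,\mathbb EX^2\,\mathbb P(X>0)$. ∎

Write $F_{x,q}=\operatorname{diag}(x,q,\dots,q)$.

**Lemma 3.2 (Flattening).** Let $n\ge2$, $x=p_1$, and $0<q\le x$. Put $Y=\sum_{i=2}^np_iw_i^2$, where $w$ is uniform on the unit sphere of $e_1^\perp$. For every $z$,

$$
\mathbb P(Z(P,S)>z)\ge\mathbb P(Y\ge q)\,\mathbb P(Z(F_{x,q},S)>z).
$$

*Proof.* We have

$$
Z(P,S)=\max_{u\ne0}\frac{(Uu)^\top P(Uu)}{u^\top S^{-1}u}.
$$

Condition on $v=U^\top e_1$. This fixes $U^\top F_{x,q}U=q\,\mathrm{Id}+(x-q)vv^\top$, and hence fixes $Z(F_{x,q},S)$. Choose a maximizer $u=av+u_\perp$ of the quotient for $F_{x,q}$, with $u_\perp\perp v$.

Conditionally, $Uu$ has the law of $ae_1+|u_\perp|w$. The numerator for $P$ is then $xa^2+Y|u_\perp|^2$, and the numerator for $F_{x,q}$ is $xa^2+q|u_\perp|^2$. Thus $Z(P,S)\ge Z(F_{x,q},S)$ with conditional probability at least $\mathbb P(Y\ge q)$. ∎

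The criterion (3) below is the classical secular equation for a rank-one perturbation, as used for example in [2].

**Lemma 3.3 (Secular criterion and determinant bound).** Let $0<q<x$. If $z\le qs_1$, then $Z(F_{x,q},S)>z$ almost surely. If $z>qs_1$, then

$$
\mathbb P(Z(F_{x,q},S)\le z)=\mathbb P\Big(\sum_i\psi(s_i)\xi_i^2\le0\Big),\qquad
\psi(s)=\frac{xs-z}{z-qs},
\tag{3}
$$

and

$$
\mathbb P(Z(F_{x,q},S)\le z)\le\prod_i\Big(\frac{1-qs_i/z}{1-q/x}\Big)^{1/2}.
\tag{4}
$$

*Proof.* The variable $Z(F_{x,q},S)$ is the top eigenvalue of $qS+(x-q)S^{1/2}vv^\top S^{1/2}$, with $v$ uniform. The first diagonal entry of this matrix exceeds $qs_1$ almost surely.

For $z>qs_1$, the top eigenvalue is at most $z$ exactly when $(x-q)\sum_i s_iv_i^2/(z-qs_i)\le1$. Subtracting $\sum v_i^2=1$ gives (3). For (4), apply Lemma 3.1(i) with $c_i=(q/x)\psi(s_i)$, for which $1+c_i=(1-q/x)/(1-qs_i/z)>0$. ∎

### 3.2 The lower tail of the interface norm

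For $S\in\mathrm{SPD}_d^{(1)}$, let

$$
D(S)=\frac1d\sum_i[s_i-1]_+ .
$$

This is the total variation distance from the spectral energy measure of $S$ to the uniform measure.

**Theorem 3.4 (Lower tail with a full-spectrum gain).** Let $P,S\in\mathrm{SPD}_d^{(1)}$ have norms at most $1+\theta$, and let $x=\|P\|$. For $0<t\le\min\{1,\theta\}$,

$$
\mathbb P\Big(\log Z(P,S)\le\log x+\frac{D(S)^2}{64\theta}-t\Big)\le Ce^{-c\,td/\theta}.
$$

*Proof.* Put $T=td/\theta$, $D=D(S)$, $E=D^2/(64\theta)$, and $z=xe^{E-t}$. Since $D\le\theta$, we have $E\le D/64$. By enlarging $C$ we may assume $T\ge16$, so that $d\ge16$ and $\theta\le d/16$. Set

$$
\ell=\lfloor T/16\rfloor,\qquad n=d-\ell,\qquad q=\max\{1/2,\ 1-3\theta\}.
$$

Then $\ell\le d/16$ and $\ell\theta\le td/16$.

**Compression.** Let $P_0=\operatorname{diag}(p_1,\dots,p_n)$ and $S_0=\operatorname{diag}(s_{\ell+1},\dots,s_d)$. Passing to the leading $n\times n$ block of $P^{1/2}USU^\top P^{1/2}$ cannot increase the norm. The leading block of $USU^\top$ has a law invariant under conjugation by $\mathrm O(n)$, and by Cauchy interlacing its eigenvalues dominate those of $S_0$. Hence $Z(P,S)$ stochastically dominates $Z(P_0,S_0)$. Lemma 3.2 in dimension $n$ now gives

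$$
\mathbb P(Z(P,S)\le z)\le\mathbb P(Y<q)+\mathbb P(Z(F_{x,q},S_0)\le z).
\tag{5}
$$

**The first term.** Suppose $\theta\ge1/6$, so that $q=1/2$. The numbers $p_2,\dots,p_n$ are at most $7\theta$, and their mean is at least $1-\theta/(d-1)\ge3/4$. Lemma 3.1(ii) gives $\mathbb P(Y<q)\le e^{-cd/\theta}\le e^{-cT}$.

Suppose instead $\theta<1/6$. The numbers $a_i=1+\theta-p_i$, $1\le i\le d$, are nonnegative and nondecreasing, with sum $d\theta$. Therefore $a_2,\dots,a_n$ are at most $d\theta/(\ell+1)$ and have mean at most $2\theta$. The event $Y<q$ is the event $\sum_{i=2}^na_iw_i^2>4\theta$. By Lemma 3.1(ii), its probability is at most $e^{-c(\ell+1)}\le e^{-cT/16}$.

**The second term.** Put $\gamma=q/(x-q)\ge1/(8\theta)$ and $f_i=s_ie^{t-E}-1$ for $i>\ell$. The ratios in (4) equal $1-\gamma f_i$. If one of them is nonpositive, the probability is zero by Lemma 3.3. Otherwise the inequality $\log(1-u)\le-u-[u]_+^2/2$ bounds it by $e^{-\gamma\Sigma/2}$, where

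$$
\Sigma=\sum_{i>\ell}f_i+\frac\gamma2\sum_{i>\ell}[f_i]_+^2 .
$$

We have $f_i\ge(s_i-1)+(t-E)s_i$, together with

$$
\sum_{i>\ell}(s_i-1)\ge-\frac{td}{16},\qquad \frac{7d}8\le\sum_{i>\ell}s_i\le d .
$$

Thus $\sum_{i>\ell}f_i\ge d(13t/16-E)$. If $D\le t$, this already gives $\Sigma\ge td/2$. If $D>t$, then

$$
\sum_{i>\ell}[f_i]_+\ge dD-\ell\theta-dE\ge dD/2 .
$$

By Cauchy–Schwarz, the quadratic part of $\Sigma$ is then at least $\gamma dD^2/8\ge dE$, and again $\Sigma\ge td/2$. The second term of (5) is therefore at most $e^{-T/32}$. ∎

In the rest of this section, $P,S\in\mathrm{SPD}^{(1)}_d$ have norms $x\ge y$. Their amplitude and slack are $\lambda=Z^{1/2}(xy)^{-1/4}$ and $\eta=\frac12[\log(x/Z)]_+$. If $x=1$, then $\lambda=1$ and $\eta=0$.

**Corollary 3.5 (Slack tails).** If $x>1$, then

$$
\mathbb P(\eta\ge t)\le e^{-c\,td/y}\qquad(t\ge1/4),
\tag{6}
$$

$$
\mathbb P(\eta\ge t)\le Ce^{-c\,td/(x-1)}\qquad(t>0).
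\tag{7}
$$

*Proof.* We have $Z\ge x\,v^\top Sv$ with $v=U^\top e_1$. Lemma 3.1(ii) gives (6), because $\phi(e^{-2t})\ge ct$ for $t\ge1/4$.

For (7), put $\theta=x-1$. Theorem 3.4 covers the range $2t\le\min\{1,\theta\}$. If $\theta\ge1/2$, the remaining range follows from (6) and $y\le3\theta$.

If $\theta<1/2$, take $j=\lceil d/2\rceil$. The nonnegative, nondecreasing numbers $1+\theta-p_i$ sum to $d\theta$, so $p_j\ge1-\theta$. Likewise $s_{d+1-j}\ge1-\theta$. Subspaces of dimensions $j$ and $d+1-j$ meet nontrivially, which gives $Z\ge p_js_{d+1-j}\ge(1-\theta)^2$. Hence $\eta\le2\theta$ for every $U$. The bound at $t=\theta/2$ then covers $\theta/2<t\le2\theta$ after decreasing $c$. ∎

### 3.3 Resonance of the top singular values

Define

$$
\chi(x)=\frac{x-1}{2\sqrt{dx}}=\frac{\sinh(\frac12\log x)}{\sqrt d}\in[0,\tfrac12].
$$

For $1\le y\le x<d$, the definition and the inequality $\cosh\rho\le e^\rho$ give

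$$
\frac{x-1}d=2\chi(x)\sqrt{\frac xd},\qquad
\sqrt{\frac xd}\le\frac1{\sqrt d}+2\chi(x),\qquad
\chi(x)-\chi(y)\le\frac12\sqrt{\frac xd}\,\log\frac xy .
\tag{8}
$$

**Theorem 3.6 (Resonance bound).** There is an absolute constant $p_*>0$ such that, for $d\ge17$,

$$
\mathbb P\big(\log\lambda\ge\chi(x)/5\big)\ge p_* .
$$

*Proof.* We may assume $x>1$. Put $q_x=(d-x)/(d-1)$ and $F_x=F_{x,q_x}\in\mathrm{SPD}_d^{(1)}$. Applying Lemmas 3.2 and 3.1(iii) to each argument gives

$$
\mathbb P(Z(P,S)>z)\ge60^{-2}\,\mathbb P(Z(F_x,F_y)>z).
$$

Let $\omega=|U_{11}|$. The event $\omega\ge4/\sqrt d$ has positive probability for each $d\ge17$, and this probability tends to $\mathbb P(|\xi_1|\ge4)$. It is therefore bounded below. So it suffices to show that the pair $(F_x,F_y)$ has $\log\lambda>\chi(x)/5$ on this event.

Since $q_y+(y-q_y)/d=1$, the first diagonal entry gives

$$
Z(F_x,F_y)\ge x\big(q_y+(y-q_y)\omega^2\big)\ge x .
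\tag{9}
$$

Next let $q=q_y$ and $z_0=Z(F_y,F_y)$, so that $z_0\ge y$ by (9). On the plane spanned by $e_1$ and $Ue_1$, the matrix $F_yUF_yU^\top$ has trace $2qy+(y-q)^2\omega^2$ and determinant $q^2y^2$. On the orthogonal complement it is multiplication by $q^2$. Hence $z_0-qy=\sqrt{z_0}\,(y-q)\omega$, and

$$
\frac{z_0}y\ge1-\frac{y-1}{d-1}+\frac{(y-1)\omega}{\sqrt y}\ge1-4\chi(y)+8\chi(y).
$$

The matrix $F_y$ lies on the segment from $\mathrm{Id}$ to $F_x$. Convexity and (9) give $z_0\le\max\{y,Z(F_x,F_y)\}=Z(F_x,F_y)$. Therefore

$$
\lambda^4=\frac{Z(F_x,F_y)^2}{xy}\ge\max\Big\{\frac xy,\ 1+4\chi(y)\Big\}.
$$

By (8), $\chi(x)\le\chi(y)+\frac12\log(x/y)\le\frac34(\lambda^4-1)$. Since $0<\chi(x)\le1/2$, we conclude that $\log\lambda>\frac14\log(1+\chi(x))\ge\chi(x)/5$. ∎

## 4. Main result: slack-free rigidity of budgeted chains

### 4.1 Absorption of the slack by the amplitude

**Proposition 4.1 (Slack absorption).** There are absolute constants $c_1,C_1>0$ with the following property. If $d\ge17$ and layers $m,\dots,n$ have stable rank at least $R$, then for every $t>0$,

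$$
\mathbb P\Big(\sum_{k=m}^{n-1}\eta_k\ge\frac{C_1}{\sqrt R}\sum_{k=m}^{n-1}[\log\lambda_k]_++t\Big)\le e^{-c_1Rt}.
$$

*Proof.* Consider one interface, with larger squared norm $x$. Put $\kappa=(x-1)/d$ and $\nu=c_1R$. Then $\nu\kappa\le c_1$, and (8) gives $\kappa\le2\chi(x)/\sqrt R$. For small $c_1$, integration of (7) gives an absolute constant $K$ such that

$$
\mathbb Ee^{2\nu\eta}\le1+K\nu\kappa .
$$

Theorem 3.6 gives

$$
\mathbb Ee^{-2\nu C_1R^{-1/2}[\log\lambda]_+}\le1-p_*\big(1-e^{-C_1\nu\kappa/5}\big)\le1-\frac{p_*}2\min\{1,\ C_1\nu\kappa/5\}.
$$

Choose $C_1=10K/p_*$ and $c_1\le p_*/(2K)$. The last expression is then at most $1-K\nu\kappa$. By Cauchy–Schwarz,

$$
\mathbb E\exp\big(\nu\eta-\nu C_1R^{-1/2}[\log\lambda]_+\big)\le1 .
$$

Multiply over the independent interfaces and apply Markov's inequality. ∎

### 4.2 Radial, coordinate, and full-spectrum rigidity

**Theorem 4.2 (Slack-free Cartan-coordinate rigidity).** Fix $M>1$. There are $c,C>0$, depending only on $M$, with the following property. For every normalized chain and every $0<\delta\le1$, there is a set $\mathcal E$ of orientations with

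$$
\mathbb P(\mathcal E)\le Ce^{-c\delta N}
$$

such that (S1) and (S2) hold on $\mathcal B_{\rm tot}\setminus\mathcal E$, and all four conclusions hold on $\mathcal B_{\rm unif}\setminus\mathcal E$.

**(S1) Automatic non-backtracking.** The total slack satisfies $\sum_k\eta_k\le C/N$, and every layer has stable rank at least $cN^2$.

**(S2) Coordinate rigidity and total variation.** For every chart and all $m<n$,

$$
|\alpha_n-\alpha_m|\le\frac{2\sum_{k=m}^{n-1}\log\lambda_k+|r_n-r_m|+C/N}{m_d(I)},
$$

$$
\sum_k|\alpha_{k+1}-\alpha_k|\le\frac{2\sum_k\log\lambda_k+\sum_k|r_{k+1}-r_k|+C/N}{m_d(I)}.
$$

If all $r_k=0$, then $m_d(I)$ may be replaced by $c\min\{\log d,L^2\}$, whatever the interval $I$.

**(S3) Local drift.** For every $k$,

$$
\Delta_k\le(1+\delta)\frac{4\log M}L,\qquad
|\alpha_{k+1}-\alpha_k|\le\frac{(1+\delta)4\log M/L+|r_{k+1}-r_k|}{m_d(I)}.
$$

If all $r_k=0$, then also $|\alpha_{k+1}-\alpha_k|\le C/(L\min\{\log d,L^2\})$.

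**(S4) Chart-free full-spectrum rigidity.** For all layers $m,n$,

$$
\|\mu_m-\mu_n\|_{\rm TV}\le\frac CL\sqrt{\frac dN}=C\max\Big\{\frac{d^{1/4}}L,\ \sqrt{\frac d{L^3}}\Big\}.
$$

*Proof.* We may assume that $N$ exceeds a constant depending on $M$. Otherwise we enlarge $C$ and let $\mathcal E$ contain all orientations. Write $\chi_k=\chi(x_k)$.

Steps 1, 3, 4 and 5 each concern a property of the spectra, which does not depend on the orientation. We show that if the property fails, then the relevant budget event has probability at most $Ce^{-c\delta N}$. In that case we put the whole event into $\mathcal E$, and nothing remains to be proved on it. Otherwise the property is available in the later steps. In particular, no union bound over layers is needed.

**Step 1: the total budget forces large stable rank.** The property is

$$
\sqrt{x_k/d}\le C/N\quad\text{for all }k.
\tag{10}
$$

Suppose first that $\chi_k>20\epsilon/p_*$ for every $k$. By Theorem 3.6, the independent events $\{\log\lambda_k>4\epsilon/p_*\}$ each have probability at least $p_*$. On $\mathcal B_{\rm tot}$, at most $p_*L/4\le p_*(L-1)/2$ of them occur. The binomial Chernoff bound gives $\mathbb P(\mathcal B_{\rm tot})\le e^{-p_*(L-1)/8}$.

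We may therefore fix $j$ with $\chi_j\le20\epsilon/p_*$. By (8), $\sqrt{x_j/d}\le C/N$. If $\rho_k\le\rho_j+2\beta+1$ for all $k$, then (10) holds. Otherwise let $n$ be a nearest index to $j$ violating this inequality. By symmetry assume $n>j$. There are two cases.

- If $\Delta_{n-1}>2\beta+1$, then (2) gives $\eta_{n-1}\ge1/2$ on $\mathcal B_{\rm tot}$. Since $d/x_{n-1}\ge cN^2$, inequality (6) gives $\mathbb P(\mathcal B_{\rm tot})\le e^{-cN^2}$.
- If $\Delta_{n-1}\le2\beta+1$, then layers $j,\dots,n$ all have stable rank at least $R=cN^2$. On $\mathcal B_{\rm tot}$, summing (2) gives $\sum_{k=j}^{n-1}\eta_k\ge1/2$, whereas $C_1\beta/\sqrt R\le1/4$ for large $N$. Proposition 4.1 with $t=1/4$ again gives $\mathbb P(\mathcal B_{\rm tot})\le e^{-cN^2}$.

**Step 2: proof of (S1) and (S2).** Given (10), apply Proposition 4.1 to the whole chain with $R=cN^2$ and $t=1/N$. Add the resulting event, of probability at most $e^{-cN}$, to $\mathcal E$. This proves (S1).

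For $m<n$, inequality (2) gives

$$
|g_d(\alpha_n)-g_d(\alpha_m)|\le2\sum_{k=m}^{n-1}(\log\lambda_k+\eta_k)+|r_n-r_m|.
$$

The mean value theorem and (S1) give the first bound in (S2). Summing the case $n=m+1$ before applying (S1) gives the second. If all $r_k=0$, then $H_{d,2\alpha_k}=d/x_k\ge cN^2$. By Lemma 2.3 and monotonicity, $g_d'\ge c\min\{\log d,L^2\}$ on $[0,\max_k\alpha_k]$.

**Step 3: drift next to a light layer.** Call layer $k$ *light* if $\chi_k\le10\epsilon$. The property is

$$
\Delta_k\le2(1+\delta)\epsilon\quad\text{whenever layer $k$ or layer $k+1$ is light.}
\tag{11}
$$

Suppose it fails at $k$. On $\mathcal B_{\rm unif}$, identity (2) gives $\eta_k\ge\Delta_k/2-\epsilon\ge\delta\Delta_k/4$. Let $x=\max\{x_k,x_{k+1}\}$. By (8) and (10),

$$
\chi(x)\le10\epsilon+\Delta_k\le6\Delta_k,\qquad \frac{x-1}d\le\frac{C\Delta_k}N .
$$

Now (7) gives $\mathbb P(\mathcal B_{\rm unif})\le Ce^{-c\delta N}$.

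**Step 4: every layer is light.** Suppose $\chi_n>10\epsilon$ for some $n$. We claim that at least $cN$ interfaces contain a layer with $\chi>5\epsilon$. This is immediate if all layers have $\chi>5\epsilon$.

Otherwise choose a nearest index $j$ to $n$ with $\chi_j\le5\epsilon$. Walk from $j$ toward $n$, stopping at the first layer that is not light. Every step starts at a light layer, so by (8), (10) and (11) it increases $\chi$ by at most $C\epsilon/N$. The total increase exceeds $5\epsilon$, so there are at least $cN$ steps. By the choice of $j$, each step ends at a layer with $\chi>5\epsilon$. This proves the claim.

By Theorem 3.6, each of these interfaces has $\log\lambda_k>\epsilon$ with probability at least $p_*$. Hence $\mathbb P(\mathcal B_{\rm unif})\le(1-p_*)^{cN}$.

We may thus assume that every layer is light. Then (11) is the radial bound in (S3), and the exponent bounds follow by the mean value theorem as in Step 2.

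**Step 5: the full spectrum.** By (8), (10) and Step 4, all layers satisfy $x_k\le1+\theta$, where $\theta=C\epsilon d/N\ge\epsilon$. The property is

$$
D(P_k)^2\le448\,\epsilon\theta\quad\text{for all }k.
\tag{12}
$$

Suppose it fails at $k$, and let $k'$ be a neighboring layer. On $\mathcal B_{\rm unif}$, the squared product norm $Z$ at their interface satisfies

$$
\log Z\le2\epsilon+\rho_k+\rho_{k'}\le\log x_{k'}+6\epsilon\le\log x_{k'}+\frac{D(P_k)^2}{64\theta}-\epsilon .
$$

Theorem 3.4 with $t=\epsilon$ gives $\mathbb P(\mathcal B_{\rm unif})\le Ce^{-cN}$. Finally, (12) places each $\mu_k$ within $C\epsilon\sqrt{d/N}$ of the uniform measure, and the triangle inequality gives (S4). ∎

**Remark 4.3 (A deterministic reading).** Conclusions (S3) and (S4) involve only the spectra. They therefore hold for any chain for which more than a fraction $Ce^{-c\delta N}$ of the orientations meets the uniform budget.

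**Remark 4.4 (Other laws on orientations).** By conditioning, the theorem applies to independent random layers with conjugation-invariant laws, such as normalized Gaussian residual blocks. For an arbitrary law $\mathbb Q$ on orientations, data processing for relative entropy gives

$$
\mathbb Q(\mathcal E)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\log(1/\mathbb P(\mathcal E))}.
$$

For fixed $\delta$, the exceptional set thus has vanishing probability under any dependent law of relative entropy $o(N)$.

## 5. Sharpness: the exceptional set, the width threshold, and the constant

**Theorem 5.1 (Optimality).** Fix $M>1$.

**(O1) Size of the exceptional set.** For all $d,L$ with $N$ sufficiently large, there is a normalized chain with $\max_k\Delta_k\ge10\log M/L$ and $\mathbb P(\mathcal B_{\rm unif})\ge e^{-CN}$.

**(O2) Full-spectrum rate.** For every $\tau>0$ there are $K,c'>0$ such that, whenever $L\ge K$ and $d\ge KL^2$, some normalized chain has $\mathbb P(\mathcal B_{\rm unif})\ge e^{-\tau L}$ and

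$$
\|\mu_{k+1}-\mu_k\|_{\rm TV}\ge c'\min\{1,\sqrt{d/L^3}\}\quad\text{for all }k.
$$

**(O3) Converse on the power-law orbit.** Fix $L$, $0<\delta<1$, and a compact interval $I\subset(0,1/2)$. For exact power-law chains with exponents in $I$ and $\max_k\Delta_k\le(1-\delta)4\log M/L$, one has $\mathbb P(\mathcal B_{\rm unif})\to1$ as $d\to\infty$.

*Proof.* We specify chains by their Gram matrices. An interface with squared norms $x,y$ meets the uniform budget exactly when $Z\le z:=e^{2\epsilon}\sqrt{xy}$.

**(O1)** Let $n=\lfloor\sqrt d\rfloor$, and suppose first that $L<n+3$. Use exact power laws whose exponents alternate between $4$ and $5$. Then $\Delta_k=\frac12\log(H_{d,8}/H_{d,10})$ is bounded below, so it exceeds $5\epsilon$ for large $L$. Also $xy\ge d^2/\zeta(8)^2\ge0.99d^2$. The Frobenius bound gives

$$
Z\le\sum_{i,j}p_is_jU_{ij}^2=xyU_{11}^2+X,\qquad X\ge0,\qquad \mathbb EX=d-\frac{xy}d\le\frac d{100}.
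$$

For large $d$ we have $\mathbb P(dU_{11}^2\le1/2)\ge1/2$, and Markov's inequality gives $\mathbb P(X>0.4d)\le1/40$. Thus $Z\le0.9d\le z$ with probability at least $0.4$. Hence $\mathbb P(\mathcal B_{\rm unif})\ge0.4^L\ge e^{-CN}$.

Now suppose $L\ge n+3$. Put $y_j=e^{2j\epsilon}$ and $\theta=y_n-1$. Since $n\epsilon\le\beta$, we have $2n\epsilon\le\theta\le Cn\epsilon$. Let $S$ have the eigenvalue $1+\theta$ once, the eigenvalue $1+\theta/2$ with multiplicity $40n$, and a common remaining eigenvalue $s_*$ determined by $\operatorname{tr}S=d$. For large $d$, we have $0<s_*\le1-20\epsilon$. Use the chain

$$
\mathrm{Id},\dots,\mathrm{Id},\ F_{y_1},\dots,F_{y_n},\ S,\ F_{y_ne^{10\epsilon}} .
$$

Its last radial drift is $5\epsilon$. Interfaces containing the identity always meet the budget.

Every other interface pairs some $F_x$ with a matrix of norm $y\le x$, and (3) applies with $q=q_x$. All of $x$, $z$, $q_x$ and the eigenvalues lie within $Cn\epsilon$ of $1$. So the numerator of $\psi$ is at most $Cn\epsilon$, and its denominator lies in $[2\epsilon,Cn\epsilon]$. At the middle eigenvalue of $S$ the denominator is at least $\theta/2$. At the bottom eigenvalue the numerator is at most $-\epsilon$. Hence $\psi\le Cn$ at the top eigenvalue, $\psi\le C$ at the middle eigenvalue if there is one, and $\psi\le-c/n$ at the bottom eigenvalue.

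With probability at least $1/2$, the variables $\xi_i^2$ of the bottom eigenspace sum to at least $d/2$, and then they contribute at most $-cn/2$ to the sum in (3). That sum is negative if, in addition, every other $|\xi_i|$ is below a small constant. This has probability at least $c$ at each of the $n-1$ interfaces $(F_{y_j},F_{y_{j+1}})$, and at least $e^{-Cn}$ at each of the two interfaces containing $S$. Independence gives $\mathbb P(\mathcal B_{\rm unif})\ge e^{-Cn}\ge e^{-CN}$.

**(O2)** Choose $0<a<1/3$ with $1-3a\ge e^{-\tau}$, and put

$$
x=\min\{a\epsilon^2d,\ 1/\epsilon\},\qquad q=q_x,\qquad h=\tfrac14\sqrt{\epsilon x}\le\tfrac14 .
$$

For large $K$, the number $\epsilon$ is small, $x\ge4$, and $1-q\le a\epsilon^2$. Obtain $S$ from $F_x$ by replacing $\lfloor(d-1)/2\rfloor$ pairs of eigenvalues $(q,q)$ with $(q+h,q-h)$. Alternate $F_x$ and $S$ along the chain. Adjacent spectral energy measures are then at distance at least $h/3$, which has the required order.

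In (3) we have $z=xe^{2\epsilon}$, so

$$
\psi(x)\le\frac x{2\epsilon}\le\frac{a\epsilon d}2,\qquad -C\epsilon\le\psi(q)\le-\epsilon .
$$

On $[0,2]$ we have $z-qs\ge z/2$, which gives $0\le\psi'\le4$ and $0\le\psi''\le16/x$. The average of $\psi(q+h)$ and $\psi(q-h)$ is therefore at most $-\epsilon+8h^2/x=-\epsilon/2$. So $\sum_{i\ge2}\psi(s_i)\xi_i^2$ has mean at most $-(d-1)\epsilon/2$ and variance at most $Cd\epsilon x$.

By Chebyshev's inequality, this sum exceeds $-\epsilon d/4$ with probability at most $Cx/(\epsilon d)\le Ca\epsilon\le a$. By Markov's inequality, $\psi(x)\xi_1^2>\epsilon d/4$ has probability at most $2a$. Each interface thus meets the budget with probability at least $1-3a$.

**(O3)** Let $A,B$ be diagonal normalized power-law factors with exponents in $I=[\alpha_-,\alpha_+]$, and put $b=\max\{\|A\|,\|B\|\}$. Since $H_{d,2\alpha}\ge d^{1-2\alpha}$, we have $b^2\le d^{2\alpha_+}=o(d)$. Fix $j$ and write $A=A_1+A_2$, $B=B_1+B_2$, where $A_1,B_1$ retain the first $j$ diagonal entries. We bound three parts of $AUB$.

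First, $\mathbb E\|A_1UB_1\|_F^2\le j^2b^4/d=o(b^2)$.

Second, Lemma 3.1(ii) and polarization show that the leading $j\times j$ blocks of $UB^2U^\top$ and $U^\top A^2U$ converge to the identity in probability. The matrix $A_1UB_2+A_2UB_1$ is block antidiagonal. Its norm is therefore at most $\max\{\|A_1UB\|,\|AUB_1\|\}\le(1+o_{\mathbb P}(1))b$.

Third, let $G$ have independent standard Gaussian entries. For any fixed $d\times d$ matrices $X,Y$, the Haar–Gaussian comparison [11] and Chevet's inequality [3] give, respectively, the two inequalities

$$
\mathbb E\|XUY\|\le\frac C{\sqrt d}\,\mathbb E\|XGY\|\le\frac C{\sqrt d}\big(\|X\|\|Y\|_F+\|X\|_F\|Y\|\big).
$$

Thus $\mathbb E\|A_2UB_2\|\le Cj^{-\alpha_-}b$.

Letting $d\to\infty$ and then $j\to\infty$ gives $\|AUB\|\le(1+o_{\mathbb P}(1))b$. Hence $\log\lambda_k\le\Delta_k/2+o_{\mathbb P}(1)\le(1-\delta)\epsilon+o_{\mathbb P}(1)$ at each of the finitely many interfaces. ∎

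**Remark 5.2 (What is optimal).** By (O1), for fixed $\delta$ the order $N$ in the exponent cannot be increased at any ratio of width to depth. In particular, (S3) cannot hold for every orientation. Taking $\tau$ small in (O2) shows that (S4) has the correct order for $d\ge KL^2$ whenever it is nontrivial. As $L\to\infty$, the budget therefore forces the full spectra together, outside an exponentially small set, exactly when $d=o(L^3)$. By (O3), the constant $4$ cannot be lowered, and the budget is typically met by wide power-law chains whose exponents lie below $1/2$ and vary slowly enough.

## 6. Conclusion

For all but exponentially few orientations, an interface budget already controls the non-backtracking slack, the conditioning of the top-radial chart, and, below the width threshold $L^3$, the full spectrum. The zero-slack drift rate of [9] survives with an arbitrarily small relative loss.

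### 6.1 Relation to the deterministic margin theorem

Inequality (1) remains valid on the exceptional set, and (O1) shows that its slack term cannot be dropped there. The radial residual remains in (S2) and (S3) only because an arbitrary chart rule is allowed; it disappears for the top-radial chart. We make no claim that training avoids the exceptional set. If a trained chain meets the budget and violates a conclusion of Theorem 4.2, the theorem shows that its orientation is exponentially atypical for its spectra.
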